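# A UNIVERSAL ERROR LAW FOR ITERATIVE LAVRENTIEV REGULARIZATION OF POWER-LAW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact small-noise limit of the error of Lavrentiev regularization in a Krylov subspace. The operator is positive semidefinite, the spectral distributions of the solution and of the noise follow power laws at the origin, and solution and noise are asymptotically uncorrelated. After scaling, the limit depends on the problem only through the two exponents. The result covers conjugate gradients, LSQR, and hybrid Tikhonov regularization. For white noise in the right-hand side of a finely discretized problem the limit is explicit. In this case, combining the shift with early termination is strictly better than using either alone precisely when the smoothness exponent is less than one. For least-squares problems with white noise and square summable power-law singular values, the ratio of the best LSQR error to the best truncated SVD error converges. Its limit is less than one in a numerical differentiation problem, but for every decay exponent it tends to infinity with the smoothness of the solution.

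*AMS subject classification:* 65F22, 65F10, 65J20.

*Key words:* Ill-posed problem, Lavrentiev regularization, hybrid method, Gauss quadrature, semiconvergence, universality.

## 1 Introduction

Consider the equation

$$Hx=g,\qquad g=H\hat x+e, \tag{1.1}$$

in which $H$ is a bounded, symmetric, positive semidefinite operator on a real Hilbert space, for instance a large matrix. The vector $\hat x$ is sought and $e$ is an unknown error. Lavrentiev regularization approximates $\hat x$ by $(H+\lambda I)^{-1}g$ with a shift $\lambda>0$.

Morigi, Reichel, and Sgallari [15] proposed to solve the shifted equation by a Galerkin method in the Krylov subspace $\mathcal K_\ell(H,g)$. If $\ell$ Lanczos steps produce the orthonormal basis $V_\ell$ and the tridiagonal matrix $T_\ell$, then their Method 1 returns

$$x_{\ell,\lambda}=\|g\|\,V_\ell(T_\ell+\lambda I)^{-1}[1,0,\dots,0]^T. \tag{1.2}$$

Their parameter $\beta$ equals $1/\lambda$, and their Method 2 uses the subspace $\mathcal K_\ell(H,Hg)$. For $\lambda=0$, (1.2) is the conjugate gradient (CG) iterate. When (1.1) is a system of normal equations, (1.2) is the LSQR iterate for $\lambda=0$, and it is a hybrid Tikhonov solution in the sense of [17] for $\lambda>0$.

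In the experiments of [15], the vector (1.2) is usually more accurate than the Lavrentiev solution that it approximates, and Method 2 is often more accurate still. The comparison with Tikhonov regularization is reported to go either way. Convergence rates alone cannot settle such comparisons, since competing methods often have the same rate. One needs the constants, and these are hard to obtain because (1.2) depends nonlinearly on $g$.

This paper determines the constants for problems governed by power laws. The general hypothesis is Definition 4.1, and the following two settings are its main instances. Let $H$ be compact, with positive eigenvalues $t_1\ge t_2\ge\dots$ and an orthonormal basis of eigenvectors $u_i$. Let $N(t)$ count the eigenvalues larger than $t$. Suppose that, for some $\mu>0$ and $c_1>0$,

$$\sum_{t_i\le t}\langle\hat x,u_i\rangle^2\sim c_1t^{2\mu},\qquad t\searrow0. \tag{1.3}$$

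Let the random variables $\xi_i$ be independent, with mean zero, variance one, and uniformly bounded fourth moments.

**(A)** *White noise in the right-hand side.* Here $e=\delta\sum_{i\le n}\xi_iu_i$ and $\varepsilon=\delta\sqrt n\to0$. Define $h$ by $c_1h^{2\mu+2}=\varepsilon^2$. The discretization is assumed to be fine, in the sense that $N(\gamma h)=o(n)$ for every $\gamma>0$. Put $\nu=0$.

**(B)** *Normal equations for data with white noise.* Here $e=\delta\sum_{i\le n}t_i^{1/2}\xi_iu_i$ and $\delta\to0$. We assume $N(t)\sim c_2t^{-\kappa}$ with $0<\kappa<1$, so the singular values decay like $i^{-1/(2\kappa)}$. Define $h$ by $c_1h^{2\mu+1+\kappa}=c_2\kappa\delta^2/(1-\kappa)$, and assume that $n=\infty$ or $N(h)=o(n)$. Put $\nu=1-\kappa$.

In both settings let $\rho^2=c_1h^{2\mu}$. We prove the following, with all limits in probability and all computations in exact arithmetic.

1. The scaled error $\|x_{\ell,\lambda}-\hat x\|^2/\rho^2$ converges to a deterministic function of $h\operatorname{trace}T_\ell^{-1}$ and $\lambda/h$, provided that $\mu<1$ or $\lambda=0$. This function depends only on $\mu$ and $\nu$. The smallest scaled error over all $\ell$ and $\lambda$ converges for every $\mu$ (Theorem 4.3). Theorem 4.4 gives the limiting error of Method 2 for white noise and summable power-law eigenvalues.
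2. In setting (A) the limiting semiconvergence curve of CG is elementary (Theorem 5.1). A stopping rule that does not use $\mu$ attains the error of the best CG iterate up to a factor $1+o(1)$ (Corollary 5.2).
3. In setting (A) the best solution (1.2) is asymptotically strictly better than both the best CG iterate and the best Lavrentiev solution if and only if $\mu<1$ (Theorem 5.3).
4. In setting (B) the ratio of the smallest squared errors of LSQR and of the truncated SVD converges. The limit is less than one for $\mu=1/4$, $\kappa=1/2$. For fixed $\kappa$ and $\mu\ge1$ it has the exact order $\mu^{1+\kappa}$, and a hybrid Tikhonov step does not reduce it (Theorem 6.1).

Order-optimal bounds for CG-type methods are due to Nemirovskii [16]; see also Hanke [7]. Random noise is treated by Blanchard and Mathé [2] and by Hucker and Reiß [8]. The closest work is that of Hucker, Reiß, and Stark [9], who bound the prediction risk of shifted CG by a multiple of that of gradient flow. We take from [8, 9] the interpolation of the iterates and the use of the slope of the residual polynomial as a time variable. Power laws with exact data are studied by Velikanov and Yarotsky [18]. We know of no earlier exact error constants for these methods in the small-noise limit.

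Whether the Lanczos iterates are as accurate as the truncated SVD is a question that goes back to Björck and Eldén [1]. Jia [10] argues that they are when the singular values decay fast enough. By item 4, no power-law decay guarantees this uniformly in the smoothness.

Our approach rests on a limit theorem for the Gauss and Gauss–Radau rules that are used in [15] to bound the discrepancy. That theorem is akin to the continuity theorems for Krein strings of Kasahara [11] and Kotani [12]; see [4] for the relation between strings and band-limited functions. For a fixed measure without noise, Bessel limits of kernel polynomials are known from Lubinsky [14] and from Eichinger, Lukić, and Woracek [5]. We give a direct proof, which uses normal families as in [14] and an auxiliary function of the kind used by de Branges [3].

Section 2 introduces a continuous iteration parameter, and Section 3 finds the limit of the quadrature rules. The error law is proved in Section 4. Sections 5 and 6 apply it to settings (A) and (B), and Section 7 discusses its scope.

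## 2 Lanczos tridiagonalization and a continuous iteration parameter

Define the measure $w$ by $\int f\,dw=\langle f(H)g,g\rangle$, and let $d\le\infty$ be the number of positive points in its support. For finite $\ell\le d$, let $p^{(\ell)}$ and $\pi^{(\ell)}$ be the polynomials of degree $\ell$ that equal one at the origin and are orthogonal to all polynomials of lower degree with respect to $dw$ and $t\,dw$, respectively. Their zeros are positive. They are, respectively, the nodes of the Gauss rule and the free nodes of the Gauss–Radau rule with a node at the origin. Put

$$\tau_\ell=-(p^{(\ell)})'(0)=\operatorname{trace}T_\ell^{-1},\qquad \vartheta_\ell=-(\pi^{(\ell)})'(0),\qquad \omega_\ell=\int\pi^{(\ell)}dw .$$

Thus $\omega_\ell$ is the Gauss–Radau weight at the origin. All three numbers are available after $\ell$ Lanczos steps. Orthogonality gives

$$\int f\pi^{(\ell)}dw=\omega_\ell f(0),\qquad \deg f\le\ell. \tag{2.1}$$

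Hence $\pi^{(\ell)}$ minimizes $\int f^2dw$ subject to $\deg f\le\ell$ and $f(0)=1$, and the minimum is $\omega_\ell$. Moreover,

$$p^{(\ell+1)}=p^{(\ell)}-(\tau_{\ell+1}-\tau_\ell)\,t\pi^{(\ell)},\qquad
\omega_{\ell-1}\pi^{(\ell)}=\omega_\ell\pi^{(\ell-1)}+(\omega_{\ell-1}-\omega_\ell)p^{(\ell)}. \tag{2.2}$$

Indeed, $(p^{(\ell)}-p^{(\ell+1)})/t$ has the orthogonality property of $\pi^{(\ell)}$, and $\omega_{\ell-1}\pi^{(\ell)}-\omega_\ell\pi^{(\ell-1)}$ has that of $p^{(\ell)}$. The factors are found at $t=0$. Integrating the first identity against $\pi^{(\ell)}$ yields

$$(\tau_{\ell+1}-\tau_\ell)\int t\,(\pi^{(\ell)})^2dw=\omega_\ell,\qquad \ell<d. \tag{2.3}$$

So $0=\tau_0<\tau_1<\dots$, and clearly $\tau_\ell\ge\ell/\|H\|$. If $d$ is finite, let $\tau_{d+1}=\infty$.

For $\tau_\ell\le\tau<\tau_{\ell+1}$ write $\pi_\tau=\pi^{(\ell)}$, $\omega(\tau)=\omega_\ell$, $\vartheta(\tau)=\vartheta_\ell$, and $M(\tau)=1/\omega_\ell$. Define

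$$q_\tau=\int_0^\tau\pi_\sigma\,d\sigma,\qquad p_\tau=1-tq_\tau,\qquad
q_{\tau,\lambda}(t)=\frac{1-p_\tau(t)/p_\tau(-\lambda)}{t+\lambda}, \tag{2.4}$$

and $x(\tau,\lambda)=q_{\tau,\lambda}(H)g$. By (2.2), $p_\tau$ interpolates linearly between the polynomials $p^{(\ell)}$. The Galerkin condition therefore shows that $x(\tau_\ell,\lambda)=x_{\ell,\lambda}$. We also put $x(\infty,\lambda)=(H+\lambda I)^{-1}g$.

**Lemma 2.1.** *Let $\tau,\lambda>0$ and $z\in\mathbb C$.*

*(a) We have $1\le\pi_\tau(-\lambda)\le p_\tau(-\lambda)\le(1+\lambda\tau)\pi_\tau(-\lambda)$. Both $|\pi_\tau(z)-1|$ and $|p_\tau(z)-1|$ are at most $\exp(\tau|z|)-1$.*

*(b) $\omega(\tau)\le9\int\exp(-2\tau t/3)\,dw$.*

*(c) If $\tau_\ell<\tau<\tau_{\ell+1}$ and $\deg f\le\ell$, then*

$$\int f\,\partial_\tau q_{\tau,\lambda}\,dw=\frac{\omega(\tau)f(-\lambda)}{p_\tau(-\lambda)^2}.$$

*This also holds for $\lambda=0$.*

*(d)* $\displaystyle\int\frac{p_\tau^2}{t+\lambda}\,dw\le\frac{\omega(\tau)\,p_\tau(-\lambda)^2}{\lambda(1+\lambda\tau)}$.

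*(e) If $0\le\tau'<\tau$ and $\omega(\tau)>0$, then*

$$\log\frac{p_\tau(-\lambda)}{p_{\tau'}(-\lambda)}\le\sqrt\lambda\int_{\tau'}^\tau\Big(1+\frac12\log\frac{\omega(\sigma)}{\omega(\tau)}\Big)\frac{d\sigma}{\sqrt{\sigma-\tau'}}.$$

*(f) For all $\tau,\tau'\ge0$ at which $M$ is finite,*

$$M(\tau')\pi_{\tau'}-M(\tau)\pi_\tau=\big(M(\tau')-M(\tau)\big)p_\tau-t\int_\tau^{\tau'}\big(M(\tau')-M(\sigma)\big)\pi_\sigma\,d\sigma .$$

*Proof.* (a) Since the zeros are positive, $\pi_\sigma(-\lambda)\ge1$. Hence $p_\tau(-\lambda)=1+\lambda\int_0^\tau\pi_\sigma(-\lambda)\,d\sigma$ increases with $\tau$. By (2.2), $\pi^{(\ell)}$ is a convex combination of $\pi^{(\ell-1)}$ and $p^{(\ell)}$. Induction gives $\pi^{(\ell-1)}(-\lambda)\le\pi^{(\ell)}(-\lambda)\le p^{(\ell)}(-\lambda)$, and the first claim follows. Gronwall's inequality gives $p_\tau(-\lambda)\le\exp(\lambda\tau)$. This proves the second claim, because the coefficients of $\pi_\tau$ and $p_\tau$ alternate in sign.

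(b) Let $\tau_\ell\le\tau<\tau_{\ell+1}$. If $\ell=d$, then $\omega_\ell=w(\{0\})$. Otherwise we follow an idea from [16]. Let $t_0$ be the smallest zero of $p^{(\ell+1)}$, and put $f=p^{(\ell+1)}/(1-t/t_0)$. Since $\int f^2(1-t/t_0)\,dw=0$, at least one third of the mass of $f^2dw$ lies in $[0,3t_0/2]$. The inequality $|1-u|\le\exp(-u/3)$, valid for $0\le u\le3/2$, gives $f^2\le\exp(1-2\tau t/3)$ on that interval. Now use $\omega_\ell\le\int f^2dw$.

(c) For $\lambda=0$ this is (2.1). For $\lambda>0$, the polynomial $K=p_\tau(-\lambda)^2\partial_\tau q_{\tau,\lambda}$ has degree at most $\ell$ and satisfies

$$(t+\lambda)K=p_\tau(-\lambda)\,t\pi_\tau+\lambda\pi_\tau(-\lambda)\,p_\tau. \tag{2.5}$$

The right-hand side is orthogonal to the polynomials of degree less than $\ell$. Thus $\int fK\,dw=f(-\lambda)\int K\,dw$. Take $f=\pi_\tau$, and use (2.1) and $K(0)=\pi_\tau(-\lambda)$. This gives $\int K\,dw=\omega(\tau)$.

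(d) Let $f_\tau=p_\tau/p_\tau(-\lambda)$. By orthogonality, the integrals $\int f_\tau^2(t+\lambda)^{-1}dw$ and $\int f_\tau(t+\lambda)^{-1}dw$ agree when $\tau=\tau_\ell$. For other $\tau$, $f_\tau$ is a convex combination of the two neighboring polynomials $f_{\tau_\ell}$. If $\tau>\tau_d$, the second neighbor is to be replaced by a multiple of $t\pi^{(d)}$, which vanishes $w$-almost everywhere. By convexity, the first integral never exceeds the second.

The second integral tends to zero as $\tau\to\infty$, because CG converges for $H+\lambda I$. By (c) it therefore equals $\int_\tau^\infty\omega(\sigma)p_\sigma(-\lambda)^{-2}d\sigma$. Finally, $p_\sigma(-\lambda)\ge1+\lambda\sigma$.

(e) Put $G(\sigma)=p_\sigma(-\lambda)+\sqrt{\lambda(\sigma-\tau')}\,\pi_\sigma(-\lambda)$. Between the points $\tau_j$, part (a) gives $G'\le\sqrt{\lambda/(\sigma-\tau')}\,G$. At $\tau_j$, by (2.2), $\pi_\sigma(-\lambda)$ increases by at most $(1-\omega_j/\omega_{j-1})p_{\tau_j}(-\lambda)$. Hence $\log G$ increases there by at most $\sqrt{\lambda(\tau_j-\tau')}\log(\omega_{j-1}/\omega_j)$. The sum of these bounds over $\tau'<\tau_j\le\tau$ equals the part of the asserted integral that contains the logarithm.

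(f) As functions of $\tau'$, both sides vanish at $\tau'=\tau$ and are constant between the points $\tau_j$. By (2.2), both jump by $(1/\omega_j-1/\omega_{j-1})p^{(j)}$ at $\tau_j$. □

Part (d) has two consequences that will be used repeatedly:

$$\|x(\tau,\lambda)-x(\infty,\lambda)\|^2\le\frac{\omega(\tau)}{\lambda^2(1+\lambda\tau)}, \tag{2.6}$$

$$\int_{t>R/\tau}\frac{p_\tau^2}{t^2}\,dw\le\frac{8\tau^2\omega(\tau)}{R},\qquad R\ge1. \tag{2.7}$$

For the second one, take $\lambda=1/\tau$ and use (a).

## 3 The limit of the Gauss-type rules

Fix $\mu>0$ and $0\le\nu<2$. Let $m_\nu$ be the measure with $m_\nu([0,t])=t^\nu$ for $t>0$, so that $m_0$ is a unit mass at the origin. Put

$$dW=2\mu\,t^{2\mu+1}dt+dm_\nu .$$

The *bandwidth* of a real entire function $f$ is the exponential type of $s\mapsto f(s^2)$. For $b>0$ let $\mathcal B_b$ consist of the functions of bandwidth at most $b$ that lie in $L^2(W)$, and let

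$$\Omega_b=\inf\Big\{\int f^2dW:\ f\in\mathcal B_b,\ f(0)=1\Big\}. \tag{3.1}$$

By strict convexity there is at most one minimizer, which we denote by $\Pi_b$. Replacing $f(t)$ by $f((b/b')^2t)$ shows that, for $b<b'$,

$$\Omega_{b'}\le\Omega_b,\qquad \Omega_b-W(\{0\})\le(b'/b)^{4\mu+4}\big(\Omega_{b'}-W(\{0\})\big). \tag{3.2}$$

In particular, $\Omega_b$ is continuous in $b$.

A *test function* is a function of finite bandwidth that decays faster than any power on $[0,\infty)$. Fix one, $\varphi$, with bandwidth at most one and $\varphi(0)=1$. If $f\in\mathcal B_b$, then $f(s^2)$ is a Paley–Wiener function and so is bounded on the real axis. For small $\gamma>0$,

$$f_\gamma(t)=f\big((1-2\gamma)^2t\big)\,\varphi(\gamma^2b^2t) \tag{3.3}$$

is thus a test function of bandwidth less than $b$, with $f_\gamma(0)=f(0)$. Dilations act continuously on $L^2$ spaces with power weights. Therefore $f_\gamma\to f$ in $L^2(W)$ as $\gamma\to0$, and also in $L^2(t\,dW)$ if $f$ belongs to that space.

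**Proposition 3.1.** *The minimizer $\Pi_b$ exists for every $b>0$. For each $\tau>0$ the function*

$$b\mapsto\big(\tau+\Pi_b'(0)\big)/\Omega_b \tag{3.4}$$

*has a unique maximizer $b(\tau)$. The function $b(\cdot)$ is continuous and nondecreasing, with range $(0,\infty)$. Put*

$$Q_\tau=\int_0^\tau\Pi_{b(\sigma)}\,d\sigma,\qquad P_\tau=1-tQ_\tau .$$

*Then $P_\tau$ has bandwidth $b(\tau)$, and $\int fP_\tau\,dW=0$ for all test functions $f$ of smaller bandwidth.*

*Let $w_k$ be compactly supported measures on $[0,\infty)$ such that $w_k([0,t])\to W([0,t])$ and $w_k([0,t])\le C(1+t)^L$ for all $t>0$, with fixed $C$ and $L$. Then the quantities of Section 2 for $w_k$ satisfy*

$$\omega(\tau)\to\Omega_{b(\tau)},\qquad \pi_\tau(z)\to\Pi_{b(\tau)}(z),\qquad p_\tau(z)\to P_\tau(z),$$

*locally uniformly for $\tau>0$ and $z\in\mathbb C$. Every open subinterval of $(0,\infty)$ contains a point $\tau_\ell$ for all large $k$.*

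*Proof.* Such sequences $w_k$ exist, for instance the restrictions of $W$ to $[0,k]$. We fix one and suppress the index $k$ on the polynomials.

*Step 1: limits of $\pi_\tau$.* Let $\tau$, which may depend on $k$, tend to a finite positive limit. By Lemma 2.1(a) and (b), we may pass to a subsequence along which $\pi_\tau\to\Pi$ locally uniformly and $\omega(\tau)\to\Omega<\infty$. Then $\Pi(0)=1$ and $0<\int\Pi^2dW\le\Omega$.

Since $\omega(\sigma)\le C(1+\sigma^{-L})$, parts (a) and (e) of the lemma give

$$|\pi_\tau(z)|\le\pi_\tau(-|z|)\le\exp(C\sqrt{|z|}) \tag{3.5}$$

for large $k$. So $\Pi(s^2)$ is an even Paley–Wiener function of some exact type $b>0$, and all its zeros are real. For such a function, $\log|\Pi(s^2)|=b|\operatorname{Im}s|+o(|s|)$ along every nonreal ray; see [13, Lecture 16].

Let $f$ be a test function of bandwidth $b'<b$. Then $|f(s^2)|\le C\exp(b'|\operatorname{Im}s|)$, and so $f(z)/\Pi(z)\to0$ as $z\to\infty$ on the imaginary axis. Consider the entire functions

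$$F_k(z)=\int\frac{f(t)-f(z)}{t-z}\,t\pi_\tau(t)\,dw_k .$$

For nonreal $z$, the orthogonality of $\pi_\tau$ gives

$$F_k(z)=\int\frac{tf\pi_\tau}{t-z}\,dw_k-\frac{f(z)}{\pi_\tau(z)}\int\frac{t\pi_\tau^2}{t-z}\,dw_k. \tag{3.6}$$

The norms of $f$, $tf$, and $\pi_\tau$ in $L^2(w_k)$ are bounded. Hence

$$|F_k(z)|\le C\,\frac{1+|f(z)/\pi_\tau(z)|}{|\sin\arg z|}.$$

By Jensen's formula, the mean of $\log^+|1/\pi_\tau|$ over $|z|=r$ is at most that of $\log^+|\pi_\tau|$. By (3.5), the mean of $\log^+|F_k|$ is therefore at most $C(1+\sqrt r)$. Subharmonicity yields $\log^+|F_k(z)|\le C(1+\sqrt{|z|})$.

A subsequence of the $F_k$ thus converges to an entire function $F$ of order at most $1/2$. On the imaginary axis, (3.6) gives $|F(z)|\le C/|z|+C|f(z)/\Pi(z)|$, which tends to zero. The Phragmén–Lindelöf theorem in the two half-planes and Liouville's theorem show that $F=0$.

Now $F_k(0)=\int f\pi_\tau\,dw_k-\omega(\tau)f(0)$. The tails of this integral are uniformly small by the Cauchy–Schwarz inequality. Hence

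$$\int f\,\Pi\,dW=\Omega f(0). \tag{3.7}$$

By (3.3) this extends to all $f\in\mathcal B_b$. It follows that $\Pi=\Pi_b$ and $\Omega=\Omega_b$. Two such limits with the same $\Omega$ coincide, since both are minimizers in the larger of the two spaces.

*Step 2: all bandwidths occur.* By Helly's theorem, pass to a subsequence along which $\omega(\tau)$ converges for every $\tau>0$. By Step 1, $\pi_\tau\to\Pi_{b(\tau)}$, where for the moment $b(\tau)$ denotes the bandwidth of the limit. Dominated convergence gives $p_\tau\to P_\tau$. By Lemma 2.1(a),

$$b(\tau)=\lim_{\lambda\to\infty}\lambda^{-1/2}\log P_\tau(-\lambda).$$

So $b(\tau)$ is also the bandwidth of $P_\tau$, and it is nondecreasing. Lemma 2.1(e) shows that it is continuous and that $b(0+)=0$.

To see that it is unbounded, use $(p_\tau-p_{2\tau})/(\tau t)=\tau^{-1}\int_\tau^{2\tau}\pi_\sigma\,d\sigma$ as a trial polynomial for $\omega(2\tau)$. Estimate it by Lemma 2.1(a) for $t\le R/\tau$ and by (2.7) elsewhere. In the limit,

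$$\Omega_{b(2\tau)}\le W(\{0\})+\exp(4R)\,W\big((0,R/\tau]\big)+48\,\Omega_{b(\tau)}/R .$$

Let $\tau\to\infty$ and then $R\to\infty$. We find that $\Omega_{b(\tau)}\to W(\{0\})$. Since $\Omega_{b(1)}>W(\{0\})$, (3.2) forces $b(\tau)\to\infty$. Thus $\Pi_b$ exists and has bandwidth exactly $b$ for every $b>0$. In particular, $\Omega_b$ is strictly decreasing.

*Step 3: identification of $b(\tau)$.* Differentiating Lemma 2.1(f) at $t=0$ gives

$$M(\tau')\big(\tau-\vartheta(\tau')\big)-M(\tau)\big(\tau-\vartheta(\tau)\big)=-\int_\tau^{\tau'}\big(M(\tau')-M(\sigma)\big)d\sigma\le0 .$$

In the limit, this says that $b(\tau)$ maximizes (3.4). Let $b$ be any maximizer for $\tau$. Adding the maximality inequalities for $\tau$ and for $\tau'$ gives $(\tau-\tau')(1/\Omega_b-1/\Omega_{b(\tau')})\ge0$. Letting $\tau'\to\tau$ from both sides shows that $b=b(\tau)$.

The limits therefore do not depend on the subsequence, and the whole sequence converges. The monotone functions $\omega$ have a continuous limit, so they converge locally uniformly. By Step 1 the same holds for $\pi_\tau$, and hence for $p_\tau$.

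Next pass to the limit in Lemma 2.1(f) and integrate against a test function $f$ of bandwidth less than $b(\tau)$. Choose $\tau'$ with $b(\tau')>b(\tau)$. By (3.7), the left-hand side and the last term contribute zero. So $\int fP_\tau\,dW=0$.

*Step 4: density of the points $\tau_\ell$.* Suppose that an open interval containing $\tau$ is free of these points for infinitely many $k$. By (2.3), $\Pi=\Pi_{b(\tau)}$ then lies in $L^2(t\,dW)$. Form (3.3) with $f=\Pi$. By (3.7), $\int tf_\gamma\Pi\,dW=0$. Letting $\gamma\to0$ gives $\int t\,\Pi^2dW=0$, which is impossible. □

## 4 The limit of the error

We consider a sequence of problems (1.1), each with two positive scale factors $h$ and $\rho$. Let $E(t)$ be the spectral projector of $H$ for $[0,t]$.

**Definition 4.1.** The sequence is of *type* $(\mu,\nu)$, where $\mu>0$ and $0\le\nu<2$, if for every $t>0$

$$\frac{\|E(ht)\hat x\|^2}{\rho^2}\to t^{2\mu},\qquad
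\frac{\|E(ht)e\|^2}{h^2\rho^2}\to t^\nu,\qquad
\frac{\langle E(ht)\hat x,e\rangle}{h\rho^2}\to0, \tag{4.1}$$

and if for $t\ge1$ the first two quotients are bounded by $Ct^{2\mu}$ and $Ct^{\nu'}$, with fixed $C$ and $\nu'<2$.

Nothing is assumed about individual eigenvalues, their multiplicities, or individual coefficients of $\hat x$.

**Proposition 4.2.** *In settings (A) and (B), every sequence of problems has a subsequence that is almost surely of type $(\mu,\nu)$.*

*Proof.* The conditions on $\hat x$ follow from (1.3).

In (A) we have $h\rho=\varepsilon$, and $\|e\|/\varepsilon\to1$ in probability. The mean of $\|e-E(ht)e\|^2/\varepsilon^2$ is at most $N(ht)/n$, which tends to zero. The third quotient has mean zero and variance $O(1/n)$.

In (B), $\sum_{t_i\le t}t_i\sim c_2\kappa t^{1-\kappa}/(1-\kappa)$, and $t_n=o(h)$ if $n$ is finite. So the mean of the second quotient tends to $t^\nu$. The third has mean zero, and both have variance $O(h^\kappa)$. For $t\ge1$, the second quotient exceeds its value at $t=1$ by at most $Ct\,h^\kappa\sum_{t_i>h}\xi_i^2$. The factor that multiplies $t$ converges in probability to a constant.

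Now choose a subsequence along which these limits hold almost surely for rational $t$. Monotonicity and the Cauchy–Schwarz inequality extend them to all $t$. □

Consequently, the limits proved below for sequences of type $(\mu,\nu)$ hold in probability in settings (A) and (B).

Let $D$ be the set $(0,\infty]\times[0,\infty)$ with the point $(\infty,0)$ removed. For $(\tau,\lambda)\in D$ define

$$Q_{\tau,\lambda}(t)=\frac{1-P_\tau(t)/P_\tau(-\lambda)}{t+\lambda},\qquad Q_{\infty,\lambda}(t)=\frac1{t+\lambda},$$

$$\mathcal E(\tau,\lambda)=2\mu\int_0^\infty(1-tQ_{\tau,\lambda})^2\,t^{2\mu-1}dt+\int Q_{\tau,\lambda}^2\,dm_\nu. \tag{4.2}$$

This function depends on $\mu$ and $\nu$ only. Let $\mathcal E^*$, $\mathcal E^{CG}$, and $\mathcal E^{L}$ be its infima over $D$, over $\lambda=0$, and over $\tau=\infty$, respectively.

**Theorem 4.3.** *Consider a sequence of type $(\mu,\nu)$.*

*(i) Let $(\tau_k,\lambda_k)\to(\tau,\lambda)$ in $D$, and assume that $\mu<1$ or that all $\lambda_k$ vanish. Then*

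$$\rho^{-2}\|x(\tau_k/h,\,h\lambda_k)-\hat x\|^2\to\mathcal E(\tau,\lambda)<\infty .$$

*The numbers $h\tau_\ell$, which correspond to the iterates (1.2), become dense in $(0,\infty)$.*

*(ii) For every $\mu>0$,*

$$\inf_{\ell,\ \lambda\ge0}\frac{\|x_{\ell,\lambda}-\hat x\|^2}{\rho^2}\to\mathcal E^*,\qquad
\inf_\ell\frac{\|x_{\ell,0}-\hat x\|^2}{\rho^2}\to\mathcal E^{CG},\qquad
\inf_{\lambda>0}\frac{\|x(\infty,\lambda)-\hat x\|^2}{\rho^2}\to\mathcal E^{L}.$$

*If $\mu\ge1$, then $\mathcal E^*=\mathcal E^{CG}$ and $\mathcal E^L=\infty$. Those of the three infima of $\mathcal E$ that are finite are attained and positive.*

*Proof.* Replace $H$, $\hat x$, $e$ by $H/h$, $\hat x/\rho$, $e/(h\rho)$, so that $h=\rho=1$. By Definition 4.1, the spectral measures of $g=H\hat x+e$ satisfy the hypotheses of Proposition 3.1. This gives the density statement.

(i) Let $\tau<\infty$, and write $x=x(\tau_k,\lambda_k)$ and $q=q_{\tau_k,\lambda_k}$. Then

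$$x-\hat x=q(H)e-(I-Hq(H))\hat x,$$

and $q\to Q_{\tau,\lambda}$ locally uniformly. By (4.1), $\|E(R)(x-\hat x)\|^2$ converges to (4.2) with both integrals restricted to $[0,R]$. In particular, without any restriction on $\mu$ or $\lambda_k$,

$$\liminf\|x-\hat x\|^2\ge\mathcal E(\tau,\lambda). \tag{4.3}$$

On the spectral subspace for $t>R$ we use instead

$$x-\hat x=(H+\lambda_kI)^{-1}\Big(e-\lambda_k\hat x-\frac{p_{\tau_k}(H)g}{p_{\tau_k}(-\lambda_k)}\Big). \tag{4.4}$$

There the first term has squared norm $O(R^{\nu'-2})$, uniformly in $k$. The second vanishes if $\lambda_k=0$ and has squared norm $O(R^{2\mu-2})$ if $\mu<1$. The third has squared norm $O(1/R)$ by (2.7). Letting $R\to\infty$ proves (i).

If $\tau=\infty$, then (2.6) allows us to replace $x$ by $x(\infty,\lambda_k)$. The same argument, without the third term, gives (4.3) and (i).

(ii) We first show that the error tends to infinity when $(\tau_k,\lambda_k)$ has no limit point in $D$. After passing to a subsequence, one of three cases occurs.

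Suppose that $\tau_k\to0$. Lemma 2.1(a) gives $|q(t)|\le\tau_k\exp(\tau_kt)$ for $t\ge0$. Thus $E(R)x\to0$, and the limit inferior of the squared error is at least $R^{2\mu}$ for every $R$.

Suppose that $\lambda_k\to\infty$ and that $\tau_k$ is bounded away from zero. Then $E(R)x\to0$ by (2.6), with the same conclusion.

Suppose that $\tau_k\to\infty$ and $\lambda_k\to0$. Fix $\sigma>1$ and put $r=\pi_\sigma(H)g$, so that $\|r\|^2=\omega(\sigma)$. By Lemma 2.1(c), $\langle x(\tau,\lambda_k),r\rangle$ is nondecreasing for $\tau\ge\sigma$. By (2.1), its value at $\tau=\sigma$ is

$$q_{\sigma,\lambda_k}(0)\,\omega(\sigma)\ge\frac{\sigma\,\omega(\sigma)}{1+\lambda_k\sigma},$$

while $\langle x(1,0),r\rangle=\omega(\sigma)$. Therefore

$$\liminf\|x-x(1,0)\|^2\ge(\sigma-1)^2\,\Omega_{b(\sigma)}\ge\tfrac14(\sigma-1)^2(3\sigma)^{-\nu}.$$

The last step uses that $\Pi_{b(\sigma)}\ge1/2$ on $[0,1/(3\sigma)]$, by Lemma 2.1(a). The error of $x(1,0)$ is bounded by (i). Since $\nu<2$ and $\sigma$ is arbitrary, the error of $x$ tends to infinity.

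Next let $\mu\ge1$ and $\lambda>0$. In

$$1-tQ_{\tau,\lambda}=\frac{\lambda}{t+\lambda}+\frac{t}{t+\lambda}\,\frac{P_\tau}{P_\tau(-\lambda)}$$

the last term is absent for $\tau=\infty$, and otherwise it lies in $L^2(t^{2\mu-1}dt)$ by (2.7). The first term does not. Hence $\mathcal E(\tau,\lambda)=\infty$.

Part (i) thus applies at every point where $\mathcal E$ is finite. It shows that each limit superior in (ii) is at most the asserted limit. Conversely, nearly optimal parameters with bounded errors have a limit point in $D$. There (4.3) gives the opposite inequality, and it also shows that the infimum is attained. Finally, $\mathcal E>0$ on $D$, because the continuous function $1-tQ_{\tau,\lambda}$ equals one at the origin. □

Method 2 of [15] can be treated with the same proposition. Let $x^R_{\ell,\lambda}$ be the Galerkin solution of $(H+\lambda I)x=g$ in $\mathcal K_\ell(H,Hg)$. Assume (1.3), let $N(t)\sim c_2t^{-\kappa}$ with $0<\kappa<1$, and let $e=\delta\sum_{i\le n}\xi_iu_i$ with $\delta\to0$. The auxiliary problem with solution $H^{1/2}\hat x$ and noise $H^{1/2}e$ is then of the form (B), with $\mu+\frac12$ in place of $\mu$. In the next theorem $h$, $\rho$, $\tau_\ell$, $Q_\tau$, and $\Pi=\Pi_{b(\tau)}$ refer to this auxiliary problem.

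**Theorem 4.4.** *Under these assumptions, let $N(h)=o(n)$ and $h\tau_\ell\to\tau\in(0,\infty)$. Fix $\lambda\ge0$, with $\lambda=0$ if $\mu\ge1$, and put*

$$S(t)=\frac t{t+\lambda}\Big(Q_\tau(t)-\frac{Q_\tau(-\lambda)}{\Pi(-\lambda)}\,\Pi(t)\Big).$$

*Then, in probability,*

$$\frac h{\rho^2}\|x^R_{\ell,h\lambda}-\hat x\|^2\to(2\mu+1)\int_0^\infty(1-tS)^2t^{2\mu-1}dt+(1-\kappa)\int_0^\infty S^2t^{-1-\kappa}dt .$$

*Proof.* Scale so that $h=\rho=1$. The auxiliary problem has the spectral measure $t\,dw$. Let $p,q,\pi$ be its polynomials at $\tau_\ell$. Put $c=q(-\lambda)/\pi(-\lambda)$ and $s=t(q-c\pi)/(t+\lambda)$.

Then $s/t$ is a polynomial of degree less than $\ell$. The residual polynomial $1-(t+\lambda)s=p+ct\pi$ is orthogonal to all such polynomials with respect to $t\,dw$. This is the Galerkin condition, so $x^R_{\ell,\lambda}=s(H)g$.

By Proposition 3.1, $s/t\to S/t$ locally uniformly. Convergence of the error on $[0,R]$ follows from (1.3) and from (4.1) for the auxiliary problem. For $t>R$ use (4.4) with the residual polynomial $p+ct\pi$. Its contribution is at most $\int_{t>R}(p+ct\pi)^2t^{-3}\,t\,dw$, which is $O(1/R)$ by (2.7) and the boundedness of $\int\pi^2t\,dw$. The other two terms are estimated as before. □

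**Remark 4.1.** The error in Theorem 4.4 has the order $\delta^{2\mu/(2\mu+2+\kappa)}$, independently of $n$. By Theorem 4.3, the best error of Method 1 for the same data has the order $(\delta\sqrt n)^{\mu/(\mu+1)}$. This is larger by a factor of order $(n/N(h))^{\mu/(2\mu+2)}$, which quantifies the advantage of Method 2 on fine meshes.

## 5 White noise in the right-hand side

In this section $\nu=0$ and $\alpha=2\mu+1$. Let

$$\Lambda_c(t)=\Gamma(c+1)\,t^{-c/2}J_c(2\sqrt t)=\sum_{j\ge0}\frac{(-t)^j}{j!\,(c+1)_j}.$$

We parametrize $\tau\in(0,\infty)$ by $y\in(0,\infty)$ through the increasing functions

$$a=\big((\alpha-1)\Gamma(\alpha+1)\Gamma(\alpha+2)\,y\big)^{1/(\alpha+1)},\qquad
\tau=\frac{a(\alpha+2+y)}{(\alpha+1)(\alpha+2)}. \tag{5.1}$$

**Theorem 5.1.** *For $\nu=0$ we have $\Omega_{b(\tau)}=1+1/y$ and*

$$\Pi_{b(\tau)}(t)=\Lambda_{\alpha+1}(at),\qquad P_\tau(t)=(1+y)\Lambda_\alpha(at)-y\Lambda_{\alpha+1}(at),$$

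$$\mathcal E(\tau,0)=\frac{a^2}{(\alpha+1)^2}\Big[\frac2{\alpha(\alpha-1)y}-\frac2{\alpha(\alpha+2)}+\frac{2y}{(\alpha+2)(\alpha+3)}+\Big(1+\frac y{\alpha+2}\Big)^2\Big]. \tag{5.2}$$

*This function first decreases and then increases. Its minimum is taken at the positive root $y^*(\alpha)<1$ of*

$$\alpha y(\alpha+3+y)=\alpha+2. \tag{5.3}$$

*Proof.* The mass at the origin adds the constant one to (3.1). For the remaining part we use the Paley–Wiener theorem for the Hankel transform [6]. It states that

$$u\mapsto f(t)=\int_0^bu(r)\,\Lambda_\alpha(r^2t/4)\,r^{2\alpha+1}dr$$

maps $L^2((0,b),r^{2\alpha+1}dr)$ onto $\mathcal B_b$, and that it is a multiple of an isometry into $L^2(t^\alpha dt)$. Since $f(0)=\int_0^bu\,r^{2\alpha+1}dr$, the minimizer corresponds to a constant $u$. Termwise integration gives $\Pi_b(t)=\Lambda_{\alpha+1}(at)$ with $a=b^2/4$.

The Weber–Schafheitlin formula [19, §13.41] reads, for $0<2s<c+c'+1$,

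$$\int_0^\infty\Lambda_c\Lambda_{c'}\,t^{s-1}dt=\frac{\Gamma(c+1)\Gamma(c'+1)\Gamma(s)\Gamma(c+c'+1-2s)}{\Gamma(c+1-s)\Gamma(c'+1-s)\Gamma(c+c'+1-s)}.$$

With $c=c'=s=\alpha+1$ it gives $\Omega_b=1+1/y$, where $y$ and $a$ are related by (5.1). So (3.4) equals $(\tau-a/(\alpha+2))\,y/(1+y)$. Its only stationary point is given by the second relation in (5.1).

Differentiation of (5.1) gives $d\tau/da=(1+y)/(\alpha+1)$. The series yields

$$\Lambda_\alpha'=-\Lambda_{\alpha+1}/(\alpha+1),\qquad t\Lambda_{\alpha+1}'=(\alpha+1)(\Lambda_\alpha-\Lambda_{\alpha+1}).$$

Hence the asserted $P_\tau$ has the $\tau$-derivative $-t\Lambda_{\alpha+1}(at)$. It also tends to one as $\tau\to0$, so it is the function of Proposition 3.1.

Now take $s=\alpha-1$ and $(c,c')=(\alpha,\alpha)$, $(\alpha,\alpha+1)$, $(\alpha+1,\alpha+1)$. The three integrals are $\Gamma(\alpha+1)\Gamma(\alpha-1)$ times

$$\frac2{\alpha+1},\qquad\frac3{\alpha+2},\qquad\frac{6(\alpha+1)}{(\alpha+2)(\alpha+3)}.$$

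Inserting them into $\mathcal E(\tau,0)=(\alpha-1)\int_0^\infty P_\tau^2t^{\alpha-2}dt+\tau^2$ gives (5.2). Finally,

$$\partial_\tau\mathcal E(\tau,0)=\frac{2a}{\alpha+1}\Big(\frac{\alpha+3+y}{\alpha+2}-\frac1{\alpha y}\Big). \tag{5.4}$$

The expression in parentheses increases with $y$, is negative for small $y$, and is positive at $y=1$. □

For $\eta>1$, let $\ell(\eta)$ be the first index with $\omega_\ell\le\eta^2\varepsilon^2$. This is the discrepancy principle for the smallest residual over the Krylov subspace; compare [7].

**Corollary 5.2.** *In setting (A), $\rho^{-2}\|x_{\ell(\eta),0}-\hat x\|^2$ converges in probability to (5.2) with $y=1/(\eta^2-1)$. Let*

$$j=\ell(\sqrt2),\qquad\hat\alpha=\max\Big\{1,\frac{3\vartheta_j-\tau_j}{\tau_j-\vartheta_j}\Big\},\qquad\hat\eta^2=1+\frac1{y^*(\hat\alpha)}.$$

*Then $\ell(\hat\eta)\le j$, and $\|x_{\ell(\hat\eta),0}-\hat x\|/\inf_\ell\|x_{\ell,0}-\hat x\|\to1$ in probability.*

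*Proof.* The function $\omega(\tau/h)/\varepsilon^2$ converges locally uniformly to $1+1/y$, which is strictly decreasing. So $h\tau_{\ell(\eta)}$ converges to the value (5.1) with $y=1/(\eta^2-1)$. This remains true if $\eta$ is replaced by a sequence that converges to $\eta$. The first claim follows from Theorem 4.3(i).

For $y=1$ we obtain $\tau_j/\vartheta_j\to(\alpha+3)/(\alpha+1)$, so $\hat\alpha\to\alpha$. Now apply Theorems 5.1 and 4.3(ii). The inequality $\ell(\hat\eta)\le j$ holds because $y^*<1$. □

For example, if $\mu=1/2$, then the optimal factor is $\eta\approx1.92$. The choice $\eta=1.1$ gives a limiting error that is about $2.8$ times as large.

We turn to the question whether the shift is worth using.

**Theorem 5.3.** *Let $\nu=0$. If $\mu<1$, then for each $\lambda>0$ and all sufficiently large finite $\tau$,*

$$\mathcal E(\tau,\lambda)<\mathcal E(\infty,\lambda)=\Gamma(2\mu+1)\Gamma(2-2\mu)\lambda^{2\mu}+\lambda^{-2}. \tag{5.5}$$

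*Moreover, $\mathcal E^*<\min\{\mathcal E^{CG},\mathcal E^L\}$ if and only if $\mu<1$.*

*Proof.* For $\mu\ge1$ we know that $\mathcal E^*=\mathcal E^{CG}$. Let $\mu<1$. The value of $\mathcal E(\infty,\lambda)$ is a beta integral.

By Theorem 4.3 we may compute $\mathcal E$ from any sequence of type $(\mu,0)$. Let $w$ and $w^+$ be the restrictions of $W$ to $[0,k]$ and $(0,k]$. Let $H$ be multiplication by $t$ in $L^2(w)$, and let $e$ be the indicator function of the origin. Let $\hat x=1/t$ for $t>0$, with $\hat x(0)=0$. Then $g=1$.

Write $\mathcal E_k(\tau,\lambda)$ for the squared error, and put $Z(\tau)=\int p_\tau t^{-1}dw^+$. If $\deg f\le\deg\pi_\tau$, then $p_\tau$ is orthogonal to $(f-f(0))/t$ in $L^2(w)$. Hence

$$\langle x(\tau,0)-\hat x,f\rangle=\tau f(0)-\int\frac{p_\tau f}t\,dw^+=\big(\tau-Z(\tau)\big)f(0)+f'(0). \tag{5.6}$$

For $f=\pi_\tau$ this gives $\frac12\partial_\tau\mathcal E_k(\tau,0)=\tau-Z(\tau)-\vartheta(\tau)$. So the integrals of $Z$ over compact intervals converge as $k\to\infty$. Since $Z'=1-\omega$ is locally bounded, $Z$ converges locally uniformly. By Theorem 5.1 and (5.4),

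$$\vartheta(\tau)\to\frac a{\alpha+2},\qquad Z(\tau)\to\frac a{\alpha+1}\Big(\frac1{\alpha y}-1\Big). \tag{5.7}$$

*Early termination improves the Lavrentiev solution.* Fix $\lambda>0$, and write $\bar p=p_\tau(-\lambda)$ and $\bar\pi=\pi_\tau(-\lambda)$. For the polynomial $K$ of (2.5) we have $\int K\,dw^+=\omega-\bar\pi$. Dividing (2.5) by $t$ and integrating gives

$$\lambda\int Kt^{-1}dw^+=\bar p\,(\omega-1)+\lambda\bar\pi Z-(\omega-\bar\pi).$$

Together with Lemma 2.1(c) for $f=q_{\tau,\lambda}$, this yields

$$\tfrac12\bar p^{\,2}\,\partial_\tau\mathcal E_k(\tau,\lambda)=\omega\Big(\frac1\lambda-\frac{p_\tau'(-\lambda)}{\bar p}\Big)-\bar\pi Z-\frac{(\omega-1)\bar p+\bar\pi}\lambda. \tag{5.8}$$

All terms on the right converge locally uniformly. Thus (5.8) holds for $\mathcal E$, with the explicit limits from Theorem 5.1 and (5.7).

The first term on the right is positive. As $a\to\infty$, the second is asymptotic to $\bar\pi a/(\alpha+1)$. The last is $O(\bar\pi\sqrt a)$, because

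$$(\omega-1)\bar p\le(1+1/y)\,\Lambda_\alpha(-a\lambda)=O(\sqrt a)\,\Lambda_{\alpha+1}(-a\lambda).$$

So $\mathcal E(\cdot,\lambda)$ is eventually strictly increasing. By (2.6) its limit is $\mathcal E(\infty,\lambda)$. This proves (5.5). Since $\mathcal E^L$ is attained, we also have $\mathcal E^*<\mathcal E^L$.

*A small shift improves the best CG iterate.* Lemma 2.1(f), with $0$ and $\sigma$ in place of $\tau$ and $\tau'$, gives

$$\frac{1-\pi_\sigma}t=\int_0^\sigma\Big(1-\frac{\omega(\sigma)}{\omega(u)}\Big)\pi_u\,du .$$

Differentiating (2.4), we therefore obtain

$$\partial_\lambda q_{\tau,\lambda}\big|_{\lambda=0}=\frac{\tau-q_\tau}t-\tau q_\tau=-\int_0^\tau c(u)\pi_u\,du,\qquad c(u)=u+\int_u^\tau\frac{\omega(\sigma)}{\omega(u)}\,d\sigma .$$

Here $u\le c(u)\le\tau$. By (5.6),

$$\tfrac12\partial_\lambda\mathcal E_k(\tau,0)=-\int_0^\tau c(u)\big(\tau-Z(\tau)-\vartheta(u)\big)du. \tag{5.9}$$

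The functions $\mathcal E_k(\tau,\cdot)$ extend analytically to the disc $|\lambda|<\min\{1/2,1/(3\tau)\}$. They are uniformly bounded there, by Lemma 2.1(a), (2.7), and $\mu<1$. By Vitali's theorem, (5.9) passes to the limit.

At the minimizer $\tau$ of (5.2), the limits satisfy $\tau-Z(\tau)=\vartheta(\tau)$. By (5.7), the limit of $\vartheta$ is strictly increasing. Hence $\partial_\lambda\mathcal E(\tau,0)<0$, and $\mathcal E^*<\mathcal E^{CG}$. □

**Remark 5.1.** For $\mu<1$, formulas (5.5) and (5.8) give the whole surface $\mathcal E$ by one quadrature of Bessel functions. Inequality (5.5) is an asymptotic counterpart of the observation in [15] that the Galerkin solution can be better than the exact solution of the shifted equation.

## 6 Comparison with the truncated singular value decomposition

In setting (B), the constants $\mathcal E^{CG}$, $\mathcal E^*$, and $\mathcal E^L$ belong to optimally tuned LSQR, hybrid LSQR, and Tikhonov regularization, respectively.

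**Theorem 6.1.** *In setting (B), the smallest squared error of the truncated SVD, divided by $\rho^2$, converges in probability to*

$$\mathcal E^T=\min_{\gamma>0}\Big(\gamma^{2\mu}+\frac\nu{2-\nu}\,\gamma^{\nu-2}\Big).$$

*(i) There are positive constants $c$ and $C$, depending only on $\kappa$, such that*

$$c\,\mu^{1+\kappa}\le\frac{\mathcal E^*}{\mathcal E^T}=\frac{\mathcal E^{CG}}{\mathcal E^T}\le C\mu^{1+\kappa},\qquad\mu\ge1 .$$

*(ii) For $\mu=1/4$ and $\kappa=1/2$,*

$$\mathcal E^{CG}<1.29<\mathcal E^T=\tfrac43<\mathcal E^L=3^{-3/4}\pi .$$

*Proof.* Scale as in Section 4. Discarding the eigenvalues $t_i\le\gamma$ gives the squared error

$$\|E(\gamma)\hat x\|^2+\|H^{-1}(I-E(\gamma))e\|^2 .$$

The two terms are monotone in $\gamma$. By Definition 4.1 they converge to the two continuous terms in $\mathcal E^T$, which tend to infinity at opposite ends of $(0,\infty)$. Hence the minimum converges. By monotonicity, truncation within a multiple eigenvalue does not change the limit.

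(i) We have $\nu/(2-\nu)\le\mathcal E^T\le2$ and $2-\nu=1+\kappa$. It thus suffices to show that $\mathcal E^{CG}$ has the order $\mu^{2-\nu}$.

By Lemma 2.1(a), $Q_\tau\ge\tau/2$ on $[0,1/(3\t)]$ with $\t=\tau$. Therefore

$$\mathcal E(\tau,0)\ge\tfrac14\tau^2(3\tau)^{-\nu}. \tag{6.1}$$

Also $P_\tau(0)=1$ and $|P_\tau(z)|\le\exp(\tau|z|)$. The two-constants theorem in $\{|z|<5\}\setminus[2,3]$ gives $\max_{[2,3]}|P_\tau|\ge\exp(-C\tau)$. Cauchy's estimate gives $|P_\tau'|\le\exp(4\tau)$ on $[2,3]$. Consequently, with an absolute constant $C_0$,

$$\mathcal E(\tau,0)\ge4^\mu\int_2^3P_\tau^2\,dt\ge4^\mu\exp\big(-C_0(1+\tau)\big). \tag{6.2}$$

The lower bound follows from (6.2) when $C_0\tau\le\mu\log2$, and from (6.1) otherwise.

For the upper bound, use $|P_\tau|\le3$ and $|Q_\tau|\le3\tau$ on $[0,1/\tau]$. Elsewhere use $Q_\tau^2\le2(1+P_\tau^2)/t^2$ and (2.7). This gives

$$\mathcal E(\tau,0)\le9\tau^{-2\mu}+C\tau^{2-\nu}+16\tau^2\,\Omega_{b(\tau)} .$$

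Take $\tau=3\mu$. Lemma 2.1(b) and Stirling's formula yield

$$\Omega_{b(\tau)}\le9\big(\Gamma(2\mu+2)(2\mu)^{-2\mu-1}+\Gamma(\nu+1)(2\mu)^{-\nu}\big)\le C\mu^{-\nu}.$$

(ii) With $t=s^2$ we have $dW=(1+s^4)\,ds$, and both measures in (4.2) become $ds$. Thus $\mathcal E(\infty,\lambda)=\frac\pi4(\lambda^{1/2}+\lambda^{-3/2})$, and the values of $\mathcal E^L$ and $\mathcal E^T$ follow by elementary minimization.

Choose $\tau$ with $b=b(\tau)=\pi/\sqrt2$. By Lemma 2.1(d), $\int_0^\infty P_\tau(s^2)^2(1+s^2)\,ds$ is finite. The Paley–Wiener theorem gives

$$P_\tau(s^2)=\int_{-b}^bv(r)\cos(sr)\,dr,$$

where $v\in H_0^1(-b,b)$ is even and has integral one. The orthogonality in Proposition 3.1 says that $v''''+v=0$ in $(-b,b)$.

Put $\zeta=r/\sqrt2$. The even solutions are spanned by $\cosh\zeta\cos\zeta$ and $\sinh\zeta\sin\zeta$. The boundary condition at $\zeta=\pi/2$ and the normalization give

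$$v=\frac{\cosh\zeta\cos\zeta}{\sqrt2\cosh(\pi/2)}.$$

Further, $Q_\tau(s^2)$ is the Fourier transform of the even function $U$ that is supported in $[-b,b]$ and satisfies $U''=v-\delta_0$, where $\delta_0$ is the Dirac mass. For $0\le r\le b$,

$$U=\frac{\sinh\zeta\sin\zeta-\sinh(\pi/2)+(\pi/2-\zeta)\cosh(\pi/2)}{\sqrt2\cosh(\pi/2)}.$$

Write $\theta=\tanh(\pi/2)$. Parseval's identity and elementary integration give

$$\mathcal E(\tau,0)=2\pi\int_0^b(v^2+U^2)\,dr
=\sqrt2\,\pi\Big(\frac1{\cosh(\pi/2)}-\frac\theta2+\frac{\pi^3}{24}-\frac{\pi^2\theta}4+\frac{\pi\theta^2}2\Big)=1.289\ldots$$

This proves (ii). □

*Example 6.1.* Let $A$ be the operator of integration on $L^2(0,1)$, let $H=A^TA$, and let $\hat x=1$. The singular values are $((i-\frac12)\pi)^{-1}$, and the coefficients of $\hat x$ are $\pm\sqrt2$ times these numbers. So $\kappa=1/2$ and $\mu=1/4$. As the white noise level tends to zero, the best LSQR iterate for this differentiation problem is, with probability tending to one, more accurate than every truncated SVD solution and every Tikhonov solution. If $\hat x$ is replaced by a solution that satisfies (1.3) with sufficiently large $\mu$, then the truncated SVD is better than LSQR by any prescribed factor. □

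## 7 Conclusion and discussion

For problems of type $(\mu,\nu)$, the nonlinear iteration (1.2) has in the limit the error of a linear filter. The filter is determined by the band-limited extremal problem (3.1). Optimally tuned Krylov, hybrid, and direct methods can therefore be compared by examining a single function that depends on two exponents.

Several matters are not covered:

- We assume exact arithmetic. We give neither a rate for the convergence to the limit nor the number of Lanczos steps that corresponds to a given $\tau$.
- Condition (1.3) excludes geometrically decaying eigenvalues.
- The stopping rule of [15], which tests the Galerkin residual against a power of the noise level, is not analyzed.
- For $\nu>0$ and $\mu<1$, we have not shown that the shift strictly improves on the best unshifted iterate. Theorem 4.3 reduces this question to a property of the function (4.2).
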